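\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb R}
\newcommand{\comp}{\mathbb C}
\newcommand{\one}{\mathbf 1_n}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short stability proof for\\ grid-forming frequency shaping control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid-forming frequency shaping control uses inverters to cancel turbine dynamics, so that the coherent frequency response of a power network becomes first-order. Jiang, Bernstein, Vorobev, and Mallada showed that the linearized lossless network, with a positive semidefinite Laplacian, is internally stable if the damping of each inverter exceeds the gain of its first-order shaping filter. We give a self-contained proof of this theorem that consists of one inequality and one matrix identity. The inequality is the familiar passivity estimate, and it bounds the map from power to frequency. The identity expresses all closed-loop maps through that one and removes the network integrator from them. No stability criterion is invoked, and the pole at the origin needs no separate treatment. The same proof covers stable rational shaping filters of any order whose peak gain is below the inverter damping.
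\end{abstract}

\section{Introduction}

As inverters replace synchronous machines, they take over the task of containing the frequency after a power imbalance. Frequency shaping control, introduced for storage units in~\cite{storage}, does this by cancelling the turbine lag that causes the frequency Nadir. Jiang, Bernstein, Vorobev, and Mallada~\cite{source} developed its grid-forming version and proved two theorems. The first identifies the tunings that make the coherent dynamics first-order, and is a direct computation. The second, which is their main technical result and our subject, states that the whole linearized network is internally stable when the damping of each inverter exceeds the gain of its first-order shaping filter. This needs proof because the filters act as positive feedback.

The argument in~\cite{source} has two layers. The first is the decentralized criterion of Pates and Mallada~\cite{pates}, whose proof factors out the kernel of the Laplacian and then uses a field-of-values inclusion and a separating hyperplane. The second is a verification of that criterion for three types of buses, by means of a multiplier and an algebraic test for positive realness of third-order functions~\cite{chen}.

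Passivity offers shorter routes, since the buses turn out to be strictly passive. One may quote a passivity theorem for the loop, as in~\cite[Rem.~5]{min} and~\cite[Thm.~1]{haberle}, which leaves the work to that theorem. One may also use storage functions and an invariance argument, as Kasis, Devane, and Lestas~\cite{kasis} do for nonlinear networks. The closest work to ours is that of Min, Pates, and Mallada~\cite[Thm.~7]{min}. For output strictly passive buses, they bound the map from power to frequency by bounding its inverse from below. That map is, however, only one of the four that enter internal stability. Recently, Och \emph{et al.}~\cite[Thm.~2]{och} passed from one map to all four in a richer model with voltage dynamics, using a steady-state kernel condition and an analysis at the origin.

We give a proof in which the passivity estimate is the only analytic step. That estimate is classical, and we claim no novelty for it. The simplification comes from using the \emph{inverse} bus dynamics throughout. Their real parts can be read off the model, so no positive realness test is needed. They also have no poles in the closed right half-plane, so the three remaining closed-loop maps follow from a one-line identity. We first recall the model and, for completeness, the design theorem. We then prove the stability theorem under its original hypotheses. We finally extend it to higher-order filters, which allows exact turbine cancellation with any positive number of sufficiently damped inverters.

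\section{Power System Model}

We use the model of~\cite{source}. The buses $\mathcal N:=\{1,\dots,n\}$ are partitioned into generator buses $\mathcal G$ and inverter buses $\mathcal I$. The vectors $p_\mathrm{in}$, $p_\mathrm{e}$, and $\omega$ collect the deviations of injected power, of power drawn by the network, and of frequency. Hats denote Laplace transforms.

\subsubsection{Bus Dynamics}
The buses obey $\hat\omega=\hat H(\hat p_\mathrm{in}-\hat p_\mathrm{e})$, where $\hat H:=\diag(\hat h_i,\,i\in\mathcal N)$ and
\begin{align}
\hat h_i^{-1}(s)&=m_is+d_i+\frac{r_{\mathrm t,i}^{-1}}{\tau_is+1}\,, & i&\in\mathcal G\,,\label{eq:gen}\\
\hat h_i^{-1}(s)&=m_{\mathrm I,i}s+d_{\mathrm I,i}-\hat g_{\mathrm I,i}(s)\,, & i&\in\mathcal I\,.\label{eq:inv}
\end{align}
The inertias $m_i,m_{\mathrm I,i}$, dampings $d_i,d_{\mathrm I,i}$, droop coefficients $r_{\mathrm t,i}$, and time constants $\tau_i$ are positive. Equation~\eqref{eq:inv} is the frequency shaping control law, and we call $\hat g_{\mathrm I,i}$ its \emph{shaping filter}.

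\subsubsection{Network Dynamics}
Linearizing the lossless power flows gives
\[
\hat p_\mathrm{e}=\hat K\hat\omega\,,\qquad \hat K(s):=\frac{L_\mathrm{B}}{s}\,,
\]
where $L_\mathrm{B}\in\real^{n\times n}$ is an undirected weighted Laplacian. Its weights are nonnegative when the equilibrium angle differences across lines are below $90^\circ$, which is the setting of the criterion used in~\cite{source}; see~\cite[Assumption~1]{pates}. Throughout, we assume only that
\begin{equation}\label{eq:psd}
L_\mathrm{B}=L_\mathrm{B}^T\succeq0\,.
\end{equation}
In particular, the network need not be connected.

\subsubsection{Closed-Loop Dynamics}
Put $\hat Z:=\hat H^{-1}$. The transfer matrix from $p_\mathrm{in}$ to $\omega$, denoted $\hat T_{\omega\mathrm p}$ in~\cite{source}, is
\begin{equation}\label{eq:T}
\hat T:=(I_n+\hat H\hat K)^{-1}\hat H=(\hat Z+\hat K)^{-1}\,.
\end{equation}
For tightly connected networks, \cite{source} adopts the approximation $\hat T\approx\hat h_\mathrm{c}\one\one^T$, where $\one$ is the all-ones vector and
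\[
\hat h_\mathrm{c}:=\Bigl(\sum_{i\in\mathcal N}\hat h_i^{-1}\Bigr)^{-1}
\]
is the \emph{coherent dynamics}. This approximation guides the design but plays no part in the stability proof.

\section{Grid-forming Frequency Shaping Control}

Denote the aggregate turbine dynamics by
\[
\hat g_\mathrm{t}(s):=\sum_{i\in\mathcal G}\frac{r_{\mathrm t,i}^{-1}}{\tau_is+1}\,.
\]
The following is~\cite[Thm.~1]{source}. Its formulas for the bus frequencies are approximate there, and we state them as exact formulas for the coherent response.

\begin{thm}[First-order coherent dynamics]\label{thm:design}
Consider \eqref{eq:gen} and \eqref{eq:inv}, and let
\[
a:=\sum_{i\in\mathcal I}m_{\mathrm I,i}+\sum_{i\in\mathcal G}m_i\,,\qquad
b:=\sum_{i\in\mathcal I}d_{\mathrm I,i}+\sum_{i\in\mathcal G}d_i\,.
\]
Then $\hat h_\mathrm{c}(s)=1/(as+b)$ if and only if
\begin{equation}\label{eq:match}
\sum_{i\in\mathcal I}\hat g_{\mathrm I,i}=\hat g_\mathrm{t}\,.
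\end{equation}
In that case, the response of $\hat h_\mathrm{c}\one\one^T$ to a step of size $u_0\in\real^n$ is monotone at every bus, so it has no Nadir. Its final value is $\one^Tu_0/b$. Its rate of change of frequency (RoCoF) is largest in magnitude at $t=0^+$, where it equals $\one^Tu_0/a$.
\end{thm}

\begin{proof}
Summing \eqref{eq:gen} and \eqref{eq:inv} gives $\hat h_\mathrm{c}^{-1}=as+b+\hat g_\mathrm{t}-\sum_{i\in\mathcal I}\hat g_{\mathrm I,i}$, which proves the equivalence. The step response at every bus is then $(\one^Tu_0/b)(1-e^{-bt/a})$, which has the stated properties.
\end{proof}

The tunings proposed in~\cite{source} satisfy the following assumption.

\begin{ass}[First-order shaping filters]\label{ass:g}
For every $i\in\mathcal I$,
\[
\hat g_{\mathrm I,i}(s)=\frac{\rho_i}{\sigma_is+1}\qquad\text{with }\rho_i\geq0\,,\ \sigma_i>0\,.
\]
\end{ass}

The zero filter, listed separately in~\cite{source}, is the case $\rho_i=0$.

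\section{Stability Analysis}

We first fix the meaning of stability. Let $\comp_+:=\{s\in\comp:\re s>0\}$, with closure $\overline{\comp}_+$, and let $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm.

\begin{defi}[$\mathcal H_\infty$ space]
A matrix function $\hat F$ belongs to $\mathcal H_\infty$ if it is analytic on $\comp_+$ and $\|\hat F\|_\infty:=\sup_{s\in\comp_+}\|\hat F(s)\|$ is finite.
\end{defi}

A rational function blows up at a pole from every direction and is continuous elsewhere. Hence a rational matrix belongs to $\mathcal H_\infty$ exactly when it is proper and has no pole in $\overline{\comp}_+$.

\begin{defi}[Internal stability~\cite{pates}]\label{def:stable}
The network is internally stable if the $2n\times2n$ transfer matrix
\begin{equation}\label{eq:S}
\hat S:=\begin{bmatrix}\hat H\\ I_n\end{bmatrix}(I_n+\hat K\hat H)^{-1}\begin{bmatrix}\hat K& I_n\end{bmatrix}
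\end{equation}
belongs to $\mathcal H_\infty$.
\end{defi}

This is the notion certified by the criterion used in~\cite{source}. We now prove~\cite[Thm.~2]{source}, together with an explicit gain bound.

\begin{thm}[Internal stability under frequency shaping]\label{thm:stable}
Consider the network \eqref{eq:gen}--\eqref{eq:psd} under Assumption~\ref{ass:g}. If $d_{\mathrm I,i}>\rho_i$ for all $i\in\mathcal I$, then it is internally stable. Moreover, $\|\hat T\|_\infty\leq1/\delta$, where $\delta>0$ is the smallest of the numbers $d_i$, $i\in\mathcal G$, and $d_{\mathrm I,i}-\rho_i$, $i\in\mathcal I$.
\end{thm}

\begin{proof}
Let $s\in\comp_+$. Then $s$, $1/s$, and $1/(\tau_is+1)$ have positive real parts, and $|\hat g_{\mathrm I,i}(s)|\leq\rho_i$ because $|\sigma_is+1|\geq1$. Thus \eqref{eq:gen} and \eqref{eq:inv} give $\re\hat h_i^{-1}(s)\geq\delta$ at every bus. By the Cauchy--Schwarz inequality and \eqref{eq:psd}, every $x\in\comp^n$ satisfies
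\begin{align}
&\|x\|\,\|(\hat Z(s)+\hat K(s))x\|\geq\re\bigl[x^*(\hat Z(s)+\hat K(s))x\bigr]\nonumber\\
&\quad=\sum_{i\in\mathcal N}|x_i|^2\re\hat h_i^{-1}(s)+x^*L_\mathrm{B}x\,\re\frac1s\geq\delta\|x\|^2.\label{eq:estimate}
\end{align}
By \eqref{eq:T}, $\|\hat T(s)\|\leq1/\delta$ on $\comp_+$, so $\hat T$ has no pole in $\overline{\comp}_+$.

Next, \eqref{eq:T} gives $(I_n+\hat K\hat H)^{-1}=\hat Z\hat T$ and $\hat T\hat K=I_n-\hat T\hat Z$. Therefore
\begin{equation}\label{eq:identity}
\hat S=\begin{bmatrix}I_n\\ \hat Z\end{bmatrix}\begin{bmatrix}I_n-\hat T\hat Z&\ \hat T\end{bmatrix}.
\end{equation}
The finite poles of $\hat Z$ lie among the points $-1/\tau_i$ and $-1/\sigma_i$, so \eqref{eq:identity} shows that $\hat S$ has no pole in $\overline{\comp}_+$. Since $\hat H$ and $\hat K$ vanish at infinity, \eqref{eq:S} shows that $\hat S$ is proper. Hence $\hat S\in\mathcal H_\infty$.
\end{proof}

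The proof is complete, and it does not depend on anything below.

\begin{rem}[Source of the simplification]
Reducing four closed-loop maps to one is a standard device when one element of the loop is stable~\cite[Ch.~5]{zhou}. Applied to the stable element $\hat H$, as in~\cite{pates}, it singles out $\hat K(I_n+\hat H\hat K)^{-1}$. This expression contains the integrator, and the kernel of $L_\mathrm{B}$ is factored out there to handle it. Identity~\eqref{eq:identity} applies the same device to $\hat H^{-1}$, which is improper but has no pole in $\overline{\comp}_+$. It singles out $\hat T$, precisely the map controlled by the passivity estimate~\eqref{eq:estimate} (cf.~\cite[Thm.~7]{min}). As a result, one never evaluates anything on the imaginary axis, computes a residue, chooses a realization, or even checks that the individual buses are stable.
\end{rem}

\begin{rem}[The positive realness test]
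In the arXiv version~\cite{source}, a ratio $\sum_{k=0}^3\xi_ks^k/\sum_{k=0}^3\eta_ks^k$ with nonnegative coefficients is taken to be positive real whenever
\[
(\xi_1+\eta_1)(\xi_2+\eta_2)\geq(\xi_0+\eta_0)(\xi_3+\eta_3)\,.
\]
This inequality alone is not sufficient: $1/(s+1)^3$ satisfies it, yet has real part $-1/4$ at $s=\sqrt{-1}$. That route therefore needs a further check. The proof above bypasses the test and confirms the theorem as stated.
\end{rem}

\begin{rem}[Role of the hypotheses]
Let Assumption~\ref{ass:g} hold and let $L_\mathrm{B}$ be any real symmetric matrix. For real $s>0$, the matrix $\hat Z(s)+\hat K(s)$ is real symmetric, and it is positive definite for large $s$. If it has a negative eigenvalue at some $s_0>0$, then by continuity it is singular at some $s_1>s_0$, which is an unstable pole of $\hat T$. This happens, with $s_0$ small, whenever $L_\mathrm{B}$ has a negative eigenvalue, so semidefiniteness in \eqref{eq:psd} is necessary. It also happens if $d_{\mathrm I,i}<\rho_i$ and bus $i$ is weakly coupled: choose $s_0>0$ with $\hat h_i^{-1}(s_0)<0$, and note that the $i$th diagonal entry is negative once $L_{\mathrm B,ii}<-s_0\hat h_i^{-1}(s_0)$. Hence no threshold below $\rho_i$ works for all networks.
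\end{rem}

Under Assumption~\ref{ass:g}, a comparison of poles shows that \eqref{eq:match} requires at least as many inverters as there are distinct turbine time constants; see also~\cite{lyu}. With fewer inverters, \cite{source} matches a reduced model of $\hat g_\mathrm{t}$. Our proof does not depend on the order of the filters, so it also certifies exact matching.

\begin{cor}[Shaping filters of any order]\label{cor:order}
Theorem~\ref{thm:stable} remains true if Assumption~\ref{ass:g} is replaced by the requirement that each $\hat g_{\mathrm I,i}$ be real rational and in $\mathcal H_\infty$, with $\rho_i:=\|\hat g_{\mathrm I,i}\|_\infty$. In particular, let $\mathcal I\neq\emptyset$ and prescribe
\[
a>\sum_{j\in\mathcal G}m_j\,,\qquad b>\sum_{j\in\mathcal G}\bigl(d_j+r_{\mathrm t,j}^{-1}\bigr)\,.
\]
For any weights $w_i>0$ with $\sum_{i\in\mathcal I}w_i=1$, the tuning $\hat g_{\mathrm I,i}=w_i\hat g_\mathrm{t}$,
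\[
m_{\mathrm I,i}=w_i\Bigl(a-\sum_{j\in\mathcal G}m_j\Bigr),\quad
d_{\mathrm I,i}=w_i\Bigl(b-\sum_{j\in\mathcal G}d_j\Bigr)
\]
gives $\hat h_\mathrm{c}(s)=1/(as+b)$ and internal stability for every $L_\mathrm{B}$ satisfying \eqref{eq:psd}.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:stable} uses only that $\hat g_{\mathrm I,i}$ is rational and proper, has no pole in $\overline{\comp}_+$, and satisfies $|\hat g_{\mathrm I,i}|\leq\rho_i$ on $\comp_+$. This gives the first claim. For the stated tuning, Theorem~\ref{thm:design} gives $\hat h_\mathrm{c}$, and stability follows from $\|\hat g_{\mathrm I,i}\|_\infty\leq w_i\sum_{j\in\mathcal G}r_{\mathrm t,j}^{-1}<d_{\mathrm I,i}$.
\end{proof}

\section{Conclusions and Future Work}

For a linearized lossless network with a positive semidefinite Laplacian, internal stability under grid-forming frequency shaping control follows from the estimate~\eqref{eq:estimate} and the identity~\eqref{eq:identity}, provided that each inverter's damping exceeds the peak gain of its stable rational shaping filter. This recovers the stability theorem of~\cite{source} in full, with a gain bound that does not depend on the network. The estimate relies on the symmetry of $L_\mathrm{B}$ and on the passivity of the buses. Line losses and inner inverter loops can destroy these properties, and it would be useful to know how much of either the margin $\delta$ can absorb.

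\end{document}
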